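# Discovering the boundary of a blackbox hypervolume with a nearly optimal number of calls, or how to peel potatoes along great circles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded Borel set $V\subset\mathbb R^n$, $n\ge2$, is given by a membership oracle and by one of its points. We assume that the erosions of $V$ and of its complement by a ball of radius $r$ are connected, and that every point is within $\rho$ of the erosion on its own side. For $r=\varepsilon\sqrt n$ and $\rho=\varepsilon n$, Rouquier, Alvarez, Reuillon and Wuillemin approximate $\partial V$ by a *kd*-tree, with one-sided errors $r$ and $\rho$. For every $0<\delta\le r$, we give a randomized algorithm whose errors never exceed $\delta$ and $\rho-\sqrt{r^2-\delta^2}$. Apart from a start-up term, its expected number of calls is $O(n\log n\log(nr/\delta))$ times the area of $\partial V$ divided by the area of a flat disc of radius $\delta$, with an absolute constant. At the accuracy of the *kd*-tree, this divides the earlier bound by $(2\pi e)^{n/2}$, up to a polynomial in $n$, and removes its logarithmic dependence on $\varepsilon$. At that accuracy and for $n\ge3$, the cost is within $O(\log^2n)$ of that of any zero-error algorithm, on every smooth simply connected body with connected complement, as $\varepsilon\to0$. We bound oracle calls and storage, not running time.

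**Key words.** blackbox, oracle, boundary approximation, query complexity, Crofton formula, kernel perceptron, sphere covering

## 1. Introduction

### 1.1. Motivation

Viability algorithms manipulate sets that are known only through an expensive membership test. Each computed set serves to define the next one, so its error has to be controlled at every point, and on every run.

Rouquier, Alvarez, Reuillon and Wuillemin [16] treat this problem for sets without thin tentacles in a cube of side $c$. They refine a *kd*-tree down to cells of side $\varepsilon$. Their Theorem 4.1 states that the output $W$ satisfies
$$\sup_{P\in\partial W}d(P,\partial V)\le\varepsilon\sqrt n,\qquad \sup_{P\in\partial V}d(P,\partial W)\le\varepsilon n. \tag{1.1}$$
Their Proposition 5.1 bounds the number of calls by
$$O\Big(\frac{\mu(S_\varepsilon)}{\varepsilon^n}\,n\log\frac c\varepsilon\Big), \tag{1.2}$$
where $\mu(S_\varepsilon)$ is the volume of the $\varepsilon\sqrt{n+3}$-neighbourhood of $\partial V$.

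Later work gains accuracy from stronger assumptions. The closest is that of Deffuant [7], who bisects the edges of a grid and obtains an error quadratic in the grid step when the boundary has positive reach. Boissonnat, Kachanovich and Wintraecken [3] trace the zero set of a smooth function through a triangulation. Cornelissen, Apers and Gribling [5] determine the query exponents for estimating convex bodies in fixed dimension. Castro and Nowak [4] obtain statistical rates for smooth boundaries with noisy labels. We know of no earlier result that determines how the cost of (1.1) depends on the dimension, which is the main obstacle in applications.

Let $\mathcal H(\partial V)$ be the area of $\partial V$, and $\kappa_m$ the volume of the unit ball of $\mathbb R^m$. Under the hypotheses of [16], we prove the following.

1. The guarantee (1.1) can be met, with no probability of failure, in an expected number of calls
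$$O\Big(n\log^2n\,\Big[\frac{\mathcal H(\partial V)}{\kappa_{n-1}(\varepsilon\sqrt n)^{n-1}}+n^{n/2}\Big]\Big).$$
The constant is absolute, and $\mathcal H(\partial V)$ may be replaced by $n\mu(S_\varepsilon)/\varepsilon$. The start-up term $n^{n/2}$ can be dropped if $V$ has at least the volume of a ball of radius $\varepsilon n$. The bound is then exponentially smaller than (1.2) (Corollary 5.6).
2. Both distances in (1.1) can be lowered, to $\delta$ and $\varepsilon n-\sqrt{n\varepsilon^2-\delta^2}$, for any $0<\delta\le\varepsilon\sqrt n$ (Theorem 4.1). Under the same volume condition, the gain over (1.2) is still exponential for $\delta=\varepsilon\sqrt n/4$.
3. For $n\ge3$ and $\varepsilon\to0$, the bound of item 1 is optimal among zero-error algorithms up to $O(\log^2n)$, on every smooth simply connected body with connected complement (Proposition 5.7). For $n\ge4$, the start-up term is necessary on some small sets, up to a polynomial in $n$ (Proposition 5.8).

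### 1.2. Representing $f$ with balls

A cube is exponentially smaller than a ball of the same diameter, so we work with balls. We learn the local average of $f$ with a kernel perceptron, in the manner of [1]. The perceptron only suggests where to look. The guarantee comes from boundary points located by bisection.

Several tools are borrowed. Crofton's formula has been used to test surface area with membership queries [13, 14]. Joining two random points by a rotation instead of a segment is the idea of Maurey and Pisier [15]. Lemma 5.4 is an adaptive form of the random $\varepsilon$-net argument [12]. The last step of the algorithm is a two-sided form of the $\alpha$-hull [8].

## 2. Definitions and notations

### 2.1. Problem description

The input is the characteristic function $f$ of a bounded Borel set $V\subset\mathbb R^n$, $n\ge2$, a point $M\in V$, and lengths $0<\delta\le r\le\rho$. The output is the characteristic function $g$ of a set $W$, which can be evaluated without $f$. No bounding cube is needed. If one is given, calls outside it are answered by $0$.

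The cost is the number of calls to $f$. Other computations are exact and are not counted. In particular, we do not claim that $g$ is as fast to evaluate as a *kd*-tree.

### 2.2. Notations

- $B(P,t)$ is an open ball, $\mu$ is Lebesgue measure, and $\mathcal H$ is $(n-1)$-dimensional Hausdorff measure.
- $\Theta_1=\{P\mid B(P,r)\subseteq V\}$ and $\Theta_0=\{P\mid B(P,r)\cap V=\emptyset\}$ are the two *cores*. They are closed.
- $b=\sqrt{r^2-\delta^2}$.
- $s=0$ if $M$ is known to lie in $\Theta_1$, and $s=\max(\rho,\delta\sqrt n)$ otherwise.
- $C$ denotes absolute constants. We often use the standard inequality $\kappa_{n-1}\le\sqrt n\,\kappa_n$.

The internal parameters are
$$h=\frac{n\delta}{n+1},\qquad \gamma=\frac{h^2}{4nr},\qquad \tau=\frac h{20n^{3/2}},\qquad \eta=\frac1{20},\qquad a=\kappa_{n-1}h^{n-1},$$
and the least power of two $N$ with $N\ge\pi h/\gamma$. Since $h\ge2\delta/3$, we have $N+1\le40nr/\delta$.

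The grid $G=\tau\mathbb Z^n$ is used for bookkeeping only. Each $x\in G$ is the center of a half-open cubic *cell* of diameter $h/(20n)$, and of the ball $B_x=B(x,h)$. Two grid points are *adjacent* if they are at distance $\tau$.

With $h_j=2^jh$ and $v_j=\kappa_nh_j^n$, the kernel is
$$k(x,y)=\sum_{j\ge0}2^{-j/2}\,\frac{\mu\big(B(x,h_j)\cap B(y,h_j)\big)}{v_j}.$$
It tends to $0$ as $|x-y|\to\infty$.

### 2.3. Sketch of the method

Let $u(x)=\mu(V\cap B_x)/v_0$. We maintain a prediction $p$ of $u$. We look for a place where $p$ crosses $1/2$ and near which no boundary point is known, and we draw two points of $B_x$ there.

If $u(x)$ is far from $1/2$, the answers improve $p$ on average. Otherwise, the two labels differ with constant probability, and bisection finds a new boundary point. The curve along which we bisect is chosen so that this point is spread over $\partial V$. The area of $\partial V$ then limits how often either case can occur.

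## 3. Algorithm

### 3.1. Draw an arc

Let $X(0)$ and $X(1)$ be independent uniform points of the unit sphere $\mathbb S^{n+1}\subset\mathbb R^{n+2}$. Let $X(t)$, $0\le t\le1$, be the shortest great-circle arc between them, run at constant speed. If $\Pi$ is the projection on the first $n$ coordinates, a *random arc of $B_x$* is the curve
$$Y(t)=x+h\,\Pi X(t).$$
Its speed is at most $\pi h$.

Suppose $f(Y(0))\ne f(Y(1))$. Bisection on $t$ finds, in $\log_2N$ calls, an index $j$ with $f(Y(j/N))\ne f(Y((j+1)/N))$. We call the part of the curve between these two points the *bracket*. Its length is at most $\gamma$.

### 3.2. Find boundary points

Start with $p=0$ and with two empty sets: $Z$ for approximate boundary points, and $Z_0$ for points outside $V$.

- An *open seed* is a point $x\in G$ with $|x-M|\le s+h/n$, $p(x)\le1/2$ and $B_x\cap Z_0=\emptyset$.
- A *critical pair* is a pair $(x,x')$ of adjacent grid points with $p(x)>1/2\ge p(x')$. It is *open* if $d(x,Z)\ge h+\gamma$.

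While there is an open seed or an open pair, take the first one in a fixed enumeration and perform the corresponding round.

**Seed round at $x$.**

1. Draw $Y$ uniformly in $B_x$ and call $f(Y)$.
2. If $f(Y)=1$, add $\eta k(x,\cdot)$ to $p$. Otherwise add $Y$ to $Z_0$.

**Boundary round at $(x,x')$.**

1. Draw a random arc $Y$ of $B_x$, and call $f$ at both ends.
2. If $f(Y(0))=1$, add $\eta k(x',\cdot)$ to $p$. Otherwise subtract $\eta k(x,\cdot)$ from $p$.
3. If the two labels differ, compute the bracket and add its first endpoint to $Z$.

Since $p$ tends to $0$ at infinity, there are always finitely many critical pairs. Each round stores $O(n)$ numbers.

### 3.3. Produce a characteristic function

When the loop stops, let $W_0$ be the union of the cells whose center has $p(x)>1/2$. This set is bounded. Put
$$h'=h\Big(1+\frac1{2n}\Big),\qquad r'=r-\gamma,\qquad b'=\sqrt{r'^2-h'^2}.$$
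We have $\gamma\le h/(4n)$ and $\delta^2-h'^2\ge h^2/n>2r\gamma$. Hence
$$h'+\gamma<\delta,\qquad h'<r',\qquad b'>b. \tag{3.1}$$
Define
$$F_1=\{P\in W_0\mid d(P,Z)\ge r'\},\qquad F_0=\{P\notin W_0\mid d(P,Z)\ge r'\},$$
and $D_i=\{P\mid d(P,F_i)<b'\}$. The output is
$$W=(W_0\cup D_1)\setminus D_0 .$$

## 4. Proof of correctness

Our hypotheses are as follows.

- **H1:** The given point $M$ lies in $V$.
- **H2:** Each of $\Theta_0$ and $\Theta_1$ is path connected.
- **H3:** $d(P,\Theta_{f(P)})\le\rho$ for all $P\in\mathbb R^n$.

For $r=\varepsilon\sqrt n$ and $\rho=\varepsilon n$, these are the hypotheses of [16], without the requirement that $V$ be simply connected. Section 5 shows that the algorithm stops almost surely.

**Theorem 4.1.** *Assume H1–H3 and $0<\delta\le r$. Whenever the algorithm stops:*

1. *$d(P,\partial V)<\delta$ for all $P\in\partial W$;*
2. *$d(P,\partial W)\le\rho-\sqrt{r^2-\delta^2}$ for all $P\in\partial V$;*
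3. *$g(P)=i$ whenever $d(P,\Theta_i)\le\sqrt{r^2-\delta^2}$, for $i=0,1$.*

The choice $\delta=r$ gives (1.1). Section 4.1 establishes claim 1, and Section 4.2 the other two.

### 4.1. The computed boundary stays near the true one

The ends of a bracket have different labels, so
$$d(z,\partial V)\le\gamma\quad\text{for all }z\in Z. \tag{4.1}$$

Let $P\in\partial W_0$. The cells whose closures contain $P$ are connected under adjacency, and they carry both labels. Two of their centers therefore form a critical pair $(x,x')$. This pair is not open, so
$$d(P,Z)<\frac h{40n}+h+\gamma<h'\quad\text{for all }P\in\partial W_0. \tag{4.2}$$
In particular $F_0$ and $F_1$ are closed.

We need one geometric observation. Let $Q\in F_0\cup F_1$, let $\xi$ be a unit vector, and let $t\ge0$. Then
$$z\in Z\ \text{ and }\ |Q+t\xi-z|<h'\quad\Longrightarrow\quad\langle z-Q,\xi\rangle>b'. \tag{4.3}$$
Indeed, write $z-Q=\alpha\xi+y$ with $y\perp\xi$. We have $|y|<h'$ and $\alpha^2+|y|^2\ge r'^2$, so $|\alpha|>b'$. A negative $\alpha$ would give $|z-Q|\le|Q+t\xi-z|<r'$, which is impossible.

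Take $Q_0\in F_0$ and $Q_1\in F_1$. The segment between them meets $\partial W_0$, so by (4.2) it passes at distance less than $h'$ from some $z\in Z$. Apply (4.3) from each end and add the two inequalities. This gives $|Q_0-Q_1|>2b'$, whence
$$D_0\cap D_1=\emptyset. \tag{4.4}$$

Now let $P\in\partial W$. We show that $d(P,Z)<h'$. If $P\in\partial W_0$, this is (4.2).

Suppose that $P$ is interior to the complement of $W_0$. By (4.4), $W$ coincides with $D_1$ near $P$, so some $Q\in F_1$ has $|P-Q|\le b'$. Let $\xi$ be the direction from $Q$ to $P$. The segment $[Q,P]$ meets $\partial W_0$ at a point $Q+t\xi$, and some $z\in Z$ has $|Q+t\xi-z|<h'$. By (4.3),
$$t\le|P-Q|\le b'<\langle z-Q,\xi\rangle .$$
Thus $P$ is at least as close to $z$ as $Q+t\xi$ is. If $P$ is interior to $W_0$, the same argument applies with $D_0$ and $F_0$.

Claim 1 now follows from (4.1) and (3.1).

### 4.2. The true boundary stays near the computed one

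A point of a core is at distance at least $r$ from $\partial V$, hence at least $r'$ from $Z$. By (4.2), the cores avoid $\partial W_0$. By H2, each core is therefore contained in $W_0$ or disjoint from it.

By H3, $\Theta_0$ is unbounded, so it is disjoint from $W_0$. For the other core, take $Q\in\Theta_1$ with $|Q-M|\le s$, and let $x$ be the center of its cell. Then $|x-M|\le s+h/n$, and $B_x\subseteq B(Q,r)\subseteq V$ contains no point of $Z_0$. Since $x$ is not an open seed, $p(x)>1/2$. Thus $Q\in W_0$, and $\Theta_1\subseteq W_0$.

We have shown that $\Theta_i\subseteq F_i$ for $i=0,1$. Together with $b<b'$ and (4.4), this proves claim 3.

Finally, let $P\in\partial V$. By H3 and continuity, $d(P,\Theta_i)\le\rho$ for both $i$. By claim 3, the closed ball of radius $\rho-b$ around $P$ meets both $W$ and its complement. It therefore meets $\partial W$, which is claim 2. ∎

## 5. Complexity

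Under H1–H3, the area of $\partial V$ can be infinite. We use a relaxed area, in the spirit of the flat norm [10]:
$$A=\inf_U\Big(\mathcal H(\partial U)+\frac{\mu(U\triangle V)}\ell\Big),\qquad \ell=\frac{\delta^2}{n^{3/2}r},$$
where $U$ ranges over bounded open sets with smooth boundary.

**Theorem 5.1.** *Under H1–H3, the expected number of calls is at most*
$$C\,n\log n\,\log\frac{nr}\delta\,\left(\frac A{\kappa_{n-1}\delta^{n-1}}+\Big(\frac s\delta\Big)^n\right).$$

The next lemma relates $A$ to more familiar quantities.

**Lemma 5.2.** *The relaxed area satisfies:*

1. *$A\le\mathcal H(\partial V)$;*
2. *$A\le3\mu(\{P\mid d(P,\partial V)\le\ell\})/\ell$;*
3. *$A\ge\frac12\sqrt n\,\kappa_{n-1}t^{n-1}$ whenever $t\ge r$ and $\mu(V)\ge\kappa_nt^n$. In particular, this holds for $t=r$.*

*Proof.* The perimeter of $V$ is at most $\mathcal H(\partial V)$. If it is finite, $V$ is a limit in measure of bounded smooth sets with converging perimeters [2, Proposition 3.62 and Theorem 3.42]. This gives item 1.

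For item 2, take a smooth function with values in $[0,1]$ and gradient at most $2/\ell$, equal to $1$ on $V$ and to $0$ at distance $\ell$ or more from $V$. Its gradient vanishes outside the $\ell$-neighbourhood of $\partial V$. The coarea formula and Sard's theorem give a smooth superlevel set $U$ whose boundary area is at most $2/\ell$ times the volume of that neighbourhood. The set $U\triangle V$ lies in the same neighbourhood.

For item 3, suppose first that $\mu(U\triangle V)\le\kappa_nt^n/2$. The isoperimetric inequality gives $\mathcal H(\partial U)\ge n\kappa_nt^{n-1}/2$. Otherwise $\mu(U\triangle V)/\ell$ has the same lower bound, because $t\ge n\ell$. We conclude with $n\kappa_n\ge\sqrt n\,\kappa_{n-1}$. ∎

Sections 5.1 to 5.3 give three more lemmas, and Section 5.4 combines them.

### 5.1. Random arcs spread their crossings

**Lemma 5.3.** *Let $Y$ be a random arc of $B_x$. Each $Y(t)$ is uniform in $B_x$, and $Y(0)$, $Y(1)$ are independent. If $E$ is a Borel subset of a smooth hypersurface, then*
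$$\mathbb P(Y\text{ meets }E)\le\frac{\mathcal H(E\cap B_x)}{2a}.$$

*Proof.* By rotation invariance, $X(t)$ is uniform on $\mathbb S^{n+1}$. The projection $\Pi$ maps this law to the uniform law on the unit ball of $\mathbb R^n$ (Archimedes' theorem). This gives the first assertion.

For the second, take $x=0$ and $h=1$. A random great circle almost surely misses a fixed subsphere of codimension two. So $Y$ stays in the open ball, and we may assume $E\subseteq B_x$.

Put $\chi(y)=\sqrt{1-|y|^2}$. The preimage $\tilde E$ of $E$ on the sphere is parametrized by
$$(y,\theta)\mapsto\big(y,\chi(y)\cos\theta,\chi(y)\sin\theta\big),\qquad y\in E,\quad 0\le\theta<2\pi.$$
The Jacobian is at most $\chi\sqrt{1+|\nabla\chi|^2}=1$. Hence the $n$-dimensional area $|\tilde E|$ is at most $2\pi\mathcal H(E)$.

By the spherical Crofton formula [17], a uniformly rotated great-circle arc of length $\alpha$ meets $\tilde E$ in $\alpha|\tilde E|/(\pi|\mathbb S^n|)$ points on average. Our arc has mean length $\pi/2$, and $|\mathbb S^n|=2\pi\kappa_{n-1}$. The mean number of crossings is thus at most $\mathcal H(E)/(2\kappa_{n-1})$. ∎

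### 5.2. Spread points soon hit the balls we examine

A point of $\mathbb R^n$ lies in at most $\Gamma=(41n^{3/2})^n$ of the balls $B_x$, $x\in G$. Put $L=2+\ln(2\Gamma)$, so that $L\le Cn\log n$.

**Lemma 5.4.** *Let $\sigma$ be a Borel measure on $\mathbb R^n$ of finite mass $|\sigma|$. Consider a random process of $T$ steps. Depending on the past, step $t$ is either idle, or selects $x_t\in G$ and then produces at most one point, called a witness. Assume that:*

- *$B_{x_t}$ contains no earlier witness;*
- *given the past, the probability $\nu_t(E)$ of producing a witness in $E$ is at most $\sigma(E\cap B_{x_t})$, for every Borel set $E$.*

*If $\mathsf R$ counts the non-idle steps and $\mathsf S$ the witnesses, then*
$$(\mathbb E\mathsf S)^2\le4(2L+1)\,|\sigma|\;\mathbb E\mathsf R .$$

*Proof.* Put $\nu_t=0$ at idle steps and $\Lambda_t=\nu_1+\dots+\nu_t$. Then $\mathbb E\mathsf S=\mathbb E|\Lambda_T|$. Call a non-idle step *late* if $\Lambda_{t-1}(B_{x_t})>L$, and *early* otherwise. This is determined by the past.

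Fix $x\in G$. Let $m_t=\exp\Lambda_t(B_x)$ if no witness has fallen in $B_x$ up to step $t$, and $m_t=0$ otherwise. Since $(1-q)e^q\le1$, this is a nonnegative supermartingale. At the first time when $\Lambda_t(B_x)\ge1$, it is at most $e^2$. The maximal inequality from that time on, followed by Markov's inequality, gives
$$\mathbb P\big(\max_tm_t>e^L\big)\le e^{2-L}\,\mathbb P\big(\Lambda_T(B_x)\ge1\big)\le e^{2-L}\,\mathbb E\Lambda_T(B_x).$$

A late step can select $x$ only on the event on the left. Moreover, at most one step selecting $x$ produces a witness, because that witness lies in $B_x$. Summing over $x$, the expected number of witnesses of late steps is at most
$$e^{2-L}\,\Gamma\,\mathbb E|\Lambda_T|=\tfrac12\mathbb E\mathsf S.$$

Write $\nu_t=\psi_t\sigma$ with $0\le\psi_t\le\mathbf 1_{B_{x_t}}$, and let $\Psi$ be the sum of the $\psi_t$ over early steps. By the previous bound, $\mathbb E\int\Psi\,d\sigma\ge\frac12\mathbb E\mathsf S$. Expanding the square gives
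$$\int\Psi^2d\sigma\le\sum_{t\text{ early}}\big(2\Lambda_{t-1}(B_{x_t})+|\nu_t|\big)\le(2L+1)\mathsf R.$$
The Cauchy–Schwarz inequality for $\mathbb P\otimes\sigma$ completes the proof. ∎

### 5.3. The local average has a small norm

In the Hilbert space $\bigoplus_{j\ge0}L^2(\mathbb R^n)$, define
$$\phi(x)=\big(2^{-j/4}v_j^{-1/2}\,\mathbf 1_{B(x,h_j)}\big)_{j\ge0}.$$
Then $k(x,y)=\langle\phi(x),\phi(y)\rangle$ and $\|\phi(x)\|^2=\sum_j2^{-j/2}<3.5$. Because all scales are present, the next bound involves the area of $\partial V$ and not the volume of $V$.

**Lemma 5.5.** *There is a vector $w^*$ such that $\langle w^*,\phi(x)\rangle=u(x)$ for all $x\in G$, and $\|w^*\|^2\le7\sqrt n\,A/a$.*

*Proof.* Let $K_j=\mathbf 1_{B(0,h_j)}/v_j$, $f_0=f$ and $f_{j+1}=K_j*f_j$. Set
$$w_j^*=2^{j/4}v_j^{-1/2}\,(f_j-K_{j+1}*f_j).$$

For a smooth set $U$, we have $\|\mathbf 1_U-\mathbf 1_U(\cdot+y)\|_1\le|y|\,\mathcal H(\partial U)$. Therefore
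$$\|f-K_{j+1}*f\|_1\le h_{j+1}\mathcal H(\partial U)+2\mu(U\triangle V).$$
As $2\ell\le h_{j+1}$, taking the infimum over $U$ bounds the left side by $h_{j+1}A$.

The function $f_j-K_{j+1}*f_j$ is bounded by $1$ in absolute value. It is obtained from $f-K_{j+1}*f$ by convolutions with probability densities. Its squared $L^2$ norm is thus at most $h_{j+1}A$. Since $n\ge2$,
$$\|w^*\|^2\le\frac{2A}{\kappa_nh^{n-1}}\sum_{j\ge0}2^{j/2-j(n-1)}\le\frac{7\sqrt n\,A}a .$$

Finally, $\langle w^*,\phi(x)\rangle=\sum_j(f_{j+1}-f_{j+2})(x)=f_1(x)=u(x)$, because $0\le f_{j+1}\le\mu(V)/v_j\to0$. ∎

### 5.4. Proof of Theorem 5.1

We consider the first $T$ rounds, padded with idle steps if the algorithm stops earlier. Let $\mathsf R$ be the number of rounds performed. We attach witnesses to some rounds, for the analysis only.

**Witnesses of boundary rounds.** Fix a smooth $U$ with $\mathcal H(\partial U)+\mu(U\triangle V)/\ell\le2A$. A boundary round has a witness exactly when it computes a bracket. If an endpoint of the bracket lies in $U\triangle V$, the witness is the first such endpoint. Otherwise exactly one endpoint lies in $U$, and the witness is the first point of the bracket on $\partial U$.

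Each witness is within $\gamma$ of the point added to $Z$. So for an open pair $(x,x')$, the ball $B_x$ contains no earlier witness of this kind. The endpoints of a bracket are among the $N+1$ uniform points $Y(j/N)$. By Lemma 5.3, the boundary rounds satisfy the assumptions of Lemma 5.4, with seed rounds counted as idle and
$$\sigma_1=\frac{\mathcal H|_{\partial U}}{2a}+\frac{N+1}{v_0}\,\mu|_{U\triangle V}.$$
Since $v_0\ge2a\delta/(3\sqrt n)$, we have $(N+1)/v_0\le60/(a\ell)$. Hence $|\sigma_1|\le120A/a$.

**Witnesses of seed rounds.** Put $s'=s+h/n$. Let $\Omega$ be the ball around $M$ whose squared radius is $s'^2+h^2+8s'h/\sqrt n$. A seed round has the witness $Y$ if $f(Y)=0$ and $Y\in\Omega$. The seed rounds satisfy the assumptions of Lemma 5.4, with boundary rounds counted as idle and $\sigma_2=\mu|_\Omega/v_0$.

If $s=0$, the squared radius of $\Omega$ is at most $h^2(1+9/n)$. If $s\ge\delta\sqrt n$, it is at most $s^2(1+1/n)^2(1+9/n)$. In both cases,
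$$|\sigma_2|\le e^7\big(1+(s/\delta)^n\big).$$

The component of $Y-x$ in the direction of $x-M$ has second moment at most $h^2/n$. It exceeds $4h/\sqrt n$ with probability at most $1/16$. Expanding $|Y-M|^2$, we get $\mathbb P(Y\notin\Omega)\le1/16$.

Let $\mathsf S$ be the total number of witnesses. The two applications of Lemma 5.4 give
$$(\mathbb E\mathsf S)^2\le8(2L+1)(|\sigma_1|+|\sigma_2|)\,\mathbb E\mathsf R. \tag{5.1}$$

**Progress of the prediction.** We have $p=\langle w,\phi(\cdot)\rangle$, where $w$ starts at $0$. Adding $\pm\eta k(y,\cdot)$ to $p$ adds $\pm\eta\phi(y)$ to $w$. The resulting increment of $\|w-w^*\|^2$ is at most
$$\pm2\eta\big(p(y)-u(y)\big)+4\eta^2.$$
Condition on the past, write $u=u(x)$, and let $q$ be the probability that the current round has a witness.

In a boundary round, $q=2u(1-u)$. Also $|u(x')-u|\le\tau a/v_0\le1/40$. Since $p(x)>1/2\ge p(x')$, the expected increment is at most
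$$2\eta\Big[u\Big(\frac12-u+\frac1{40}\Big)-(1-u)\Big(\frac12-u\Big)\Big]+4\eta^2\le\eta\Big(\frac14-(2u-1)^2\Big)=\eta\Big(2q-\frac34\Big).$$

In a seed round, $1-u\le q+1/16$. Since $p(x)\le1/2$ and $u(1-2u)\le3(1-u)-1$, the expected increment is at most
$$\eta u(1-2u)+4\eta^2\le\eta\Big(3q+\frac3{16}-1+\frac15\Big).$$

Both bounds are at most $\eta(3q-1/2)$. A squared norm is nonnegative, so summing over the rounds gives
$$\mathbb E\mathsf R\le6\,\mathbb E\mathsf S+40\|w^*\|^2. \tag{5.2}$$

**Conclusion.** Insert (5.1) in (5.2), and use $6\sqrt{xy}\le18x+y/2$ and Lemma 5.5:
$$\mathbb E\mathsf R\le288(2L+1)(|\sigma_1|+|\sigma_2|)+560\sqrt n\,\frac Aa\le Cn\log n\,\Big(\frac Aa+1+\Big(\frac s\delta\Big)^n\Big).$$
The bound does not depend on $T$. By monotone convergence it holds for the whole execution, which is therefore almost surely finite.

Lemma 5.2(3) absorbs the term $1$, and $a\ge\kappa_{n-1}\delta^{n-1}/e$. Each round makes at most $2+\log_2N\le C\log(nr/\delta)$ calls. ∎

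### 5.5. Discussion

We first return to the parameters of [16].

**Corollary 5.6.** *Assume H1–H3 with $r=\varepsilon\sqrt n$ and $\rho=\varepsilon n$, and let $1/4\le\beta\le1$. With $\delta=\beta r$, the two distances in (1.1) are at most $\beta\varepsilon\sqrt n$ and $\varepsilon n-\varepsilon\sqrt{(1-\beta^2)n}$. The expected number of calls is at most*
$$\frac{Cn^{3/2}\log^2n}{(\beta\sqrt{2\pi e})^n}\,\min\Big(\frac{\mathcal H(\partial V)}{\varepsilon^{n-1}},\ \frac{n\,\mu(S_\varepsilon)}{\varepsilon^n}\Big)+Cn\log^2n\,\Big(\frac{\sqrt n}\beta\Big)^n.$$
*The last term can be omitted if $\mu(V)\ge\kappa_n(\varepsilon n)^n$, or if $M$ is known to lie in $\Theta_1$.*

*Proof.* Apply Theorems 4.1 and 5.1, and Lemma 5.2(1–2) with $\ell=\beta^2\varepsilon/n$. By Stirling's formula, $\kappa_{n-1}n^{(n-1)/2}$ is within absolute factors of $(2\pi e)^{n/2}/\sqrt n$. Under the volume condition, Lemma 5.2(3) with $t=\rho$ gives $A/(\kappa_{n-1}\delta^{n-1})\ge(\rho/\delta)^n/8$. If $M$ is known to lie in $\Theta_1$, then $s=0$. ∎

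Since $\sqrt{2\pi e}>4.13$, the first term is exponentially smaller than (1.2) throughout this range of $\beta$.

We now turn to lower bounds. An algorithm has *zero error* for a guarantee if it almost surely stops and meets that guarantee on every simply connected input satisfying H1–H3. Let $\vartheta_m$ be the least density of a covering of $\mathbb R^m$ by equal balls. We use two published facts.

- $\vartheta_m\ge m/C$ (Coxeter, Few and Rogers [6]).
- The least number of geodesic balls of radius $t$ covering a compact smooth Riemannian $m$-manifold of volume $v$ is $(1+o(1))\,\vartheta_mv/(\kappa_mt^m)$ as $t\to0$ (see Gruber [11]).

**Proposition 5.7.** *Fix $n\ge2$, $\lambda>\sqrt2$ and $0<\beta\le1$, and put $\rho=\lambda r$, $\delta=\beta r$. Let $V$ be the closure of a bounded, smooth, simply connected domain with connected complement, and let $M$ be an interior point. Consider any algorithm with zero error for claims 1 and 2 of Theorem 4.1 (with non-strict inequalities) if $\beta=1$, or for claim 3 if $\beta<1$. On the input $V$, it almost surely makes at least*
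$$(1-o(1))\,\vartheta_{n-1}\,\frac{\mathcal H(\partial V)}{\kappa_{n-1}\delta^{n-1}}$$
*calls, as $r\to0$.*

In this regime $(s/\delta)^n$ stays bounded. Theorem 5.1 is therefore optimal on each such $V$ up to a factor $C\log n\log(n/\beta)$. The case $\lambda=\sqrt n$, $n\ge3$, $\beta=1$ is the guarantee (1.1).

*Proof.* For small $r$, the tubular neighbourhood theorem shows that the cores of $V$ are path connected, and that every point is within $r$ of the core on its side.

Fix $P\in\partial V$. Use coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ centered at $P$, in which the outward normal $\nu$ points upward. In the cylinder $\mathcal C=\{|y|\le10\lambda r,\ |t|\le10\lambda r\}$, the set $V$ is a subgraph $\{t\le\chi(y)\}$ with $|\chi|\le\omega r$. Here $\omega>0$ tends to $0$ with $r$, uniformly in $P$.

For $-r<t_0\le3\lambda r$, let $I=\{0\}\times[-2r,t_0]$ and let $E$ be the closed $r$-neighbourhood of $I$. Let $E'$ be the mirror image of $E$ in $\{t=0\}$. Put
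$$V^+=V\cup E,\qquad V^-=V\setminus E'.$$

*These sets are admissible inputs.* Both contain $M$, and both are stable under downward motion inside $\mathcal C$. Choose a continuous function with values between $-5\lambda r$ and $\chi$, equal to $-5\lambda r$ for $|y|\le r$ and to $\chi$ for $|y|\ge2r$. Pushing down onto its graph deformation retracts $V$, $V^+$ and $V^-$ to the same set. So $V^\pm$ are simply connected. We check H2 and H3 for $V^+$; exchanging the two sides gives the proof for $V^-$.

The cores of $V^+$ and $V$ agree outside the interior of $\mathcal D=\{|y|\le3r,\ |t|\le6\lambda r\}$. A point of $\mathcal D$ in a core of $V^+$ can slide vertically, within that core, to an end disc of $\mathcal D$. This is the bottom disc for the inner core and the top disc for the outer one, and the whole disc lies in the core. A core point outside $\mathcal D$ can follow a path toward that disc in the core of $V$, until it first meets $\mathcal D$. This proves H2.

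Points of $V^+$ are within $r$ of its inner core, which contains $I$ and the inner core of $V$. Let $Q\notin V^+$. If $d(Q,I)>3r$, a point of the outer core of $V$ within $r$ of $Q$ also lies in the outer core of $V^+$. Otherwise $Q\in\mathcal C$, and its height is at least $-\omega r$. Let $\xi$ be the direction to $Q$ from its nearest point on $I$. Then $\langle\xi,\nu\rangle\ge0$. Put
$$Q'=Q+(1+2\omega)\,r\,\frac{\xi+\nu}{1+\langle\xi,\nu\rangle}.$$
For small $r$, we have $|Q'-Q|\le\sqrt2(1+2\omega)r\le\rho$. The height of $Q'$ is at least $(1+\omega)r$, and convexity of $d(\cdot,I)$ gives $d(Q',I)>2r$. Thus $B(Q',r)$, which lies in $\mathcal C$, misses $V^+$. This proves H3.

*A call is needed near the axis.* If $\beta=1$, take $t_0=3\lambda r$. The tip of $E$ lies on $\partial V^+$, at distance more than $\rho+r$ from $\partial V$. No output satisfies claims 1 and 2 for both $V$ and $V^+$. These two sets differ only where $|y|\le r=\delta$.

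If $\beta<1$, take $t_0=-b+\omega r$, with $r$ so small that $2\omega r<b$. Claim 3 requires $g(P)=1$ for $V^+$ and $g(P)=0$ for $V^-$. Both sets differ from $V$ only where
$$|y|^2\le r^2-(b-2\omega r)^2=(1+o(1))\delta^2.$$

In either case, the run on $V$ must almost surely call $f$ at a point of $\mathcal C$ with $|y|\le(1+o(1))\delta$. Otherwise the same random choices would give the same output on two incompatible inputs.

*Counting.* Almost surely, this holds for all $P$ in a countable dense subset of $\partial V$. Within distance $O(r)$ of $\partial V$, the nearest-point projection on $\partial V$ is $(1+o(1))$-Lipschitz [9], and it sends the axis of $\mathcal C$ to $P$. At this scale, geodesic and Euclidean distances on $\partial V$ agree up to a factor $1+o(1)$. So the closed geodesic balls of radius $(1+o(1))\delta$ around the projected calls cover $\partial V$. The covering asymptotics quoted above give the result. ∎

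The start-up term is the price of finding the core from $M$.

**Proposition 5.8.** *Let $n\ge4$, $r=\varepsilon\sqrt n$ and $\rho=\varepsilon n$. Any algorithm with zero error for (1.1) makes at least $n^{(n-1)/2}/4$ calls in expectation on some simply connected input satisfying H1–H3 with $\mathcal H(\partial V)\le3n\kappa_{n-1}r^{n-1}$.*

*Proof.* Take $M=0$. For a unit vector $\xi$, let $V_\xi$ be the union of the segment $[0,\rho\xi]$ and the closed $r$-neighbourhood of the segment $[\rho\xi,(\rho+r)\xi]$. This set is contractible and has the stated area. Its inner core is the second segment, which is within $\rho$ of each of its points.

The distance to $V_\xi$ does not decrease when one moves straight away from the axis $\mathbb R\xi$. The outer core contains all points at distance at least $2r$ from this axis, and these form a path connected set. Since $2r\le\rho$, H2 and H3 hold.

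The point $(\rho+2r)\xi\in\partial V_\xi$ is at distance more than $\rho+r$ from $V_{-\xi}$. No output is therefore valid for both $V_\xi$ and $V_{-\xi}$.

Draw $\xi$ uniformly. A fixed $y\ne0$ lies in $V_\xi\cup V_{-\xi}$ only if the sine of its angle with $\xi$ is at most $r/\rho$. By the standard bound on spherical caps, this has probability at most $(r/\rho)^{n-1}=n^{-(n-1)/2}$.

Simulate the algorithm with the oracle of $\{0\}$ for up to $T=\lfloor n^{(n-1)/2}/2\rfloor$ calls. With probability at least $1/2$, all the answers agree with both $V_\xi$ and $V_{-\xi}$. On this event, the run on $V_\xi$ almost surely needs more than $T$ calls. Averaging over $\xi$ gives the result. ∎

These sets fit in a cube of side $O(\varepsilon n)$, and the expression in (1.2) is then only $e^{O(n)}$. So under H1–H3 alone, (1.1) and (1.2) cannot hold together with a constant independent of $n$. The proof in [16, Section 4.2] takes a core point with the same value of $g$ as $M$, and H3 does not by itself provide one. Our seed rounds supply this step.

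## 6. Other applications of the data structure

### 6.1. Sets with a rolling ball

When $\rho=r$, a ball of radius $r$ touches each point of $\partial V$ from either side. Both errors are then of second order in $\delta$.

**Proposition 6.1.** *Assume H1–H3 with $\rho=r$, and that $M$ is known to lie in $\Theta_1$. Let $0<\alpha\le r$ and $\delta^2=2r\alpha-\alpha^2$. The Hausdorff distance between $\partial V$ and $\partial W$ is at most $\alpha$, and the expected number of calls is at most*
$$C\,n\log n\,\log\frac{nr}\alpha\;\frac{\mathcal H(\partial V)}{\kappa_{n-1}(2r\alpha-\alpha^2)^{(n-1)/2}}.$$

*Proof.* Here $b=r-\alpha$ and $\delta\ge\alpha$. Theorem 5.1 gives the cost, and claim 2 of Theorem 4.1 gives one direction.

For the other, let $P\in\partial W$ be at distance $t>0$ from its nearest point $P'\in\partial V$. Claim 1 gives $t<r$. By H3, there are $Q_i\in\Theta_i$ with $|Q_i-P'|\le r$. The balls $B(Q_i,r)$ are disjoint, so they are tangent at $P'$.

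The ball $B(P,t)$ lies on one side of $\partial V$, say side $i$. It is then externally tangent to $B(Q_{1-i},r)$ at $P'$, so $|P-Q_i|=r-t$. By claim 3, $g$ is constant on $B(Q_i,b)$. Hence $r-t\ge b$, that is, $t\le\alpha$. ∎

Second-order accuracy under a reach assumption was obtained in [7]. What Proposition 6.1 adds is the dependence of the cost on the dimension.

### 6.2. Distance to $\partial V$

Under H1–H3, claims 1 and 2 and the triangle inequality give, for every point $P$,
$$d(P,\partial W)-\rho+\sqrt{r^2-\delta^2}\ \le\ d(P,\partial V)\ \le\ d(P,\partial W)+\delta .$$
For $\delta<r$, this tightens both sides of [16, Proposition 6.2].

## 7. Conclusion and perspectives

On the smooth bodies of Proposition 5.7, for $n\ge3$ and small $\varepsilon$, the guarantee (1.1) costs between $n/C$ and $Cn\log^2n$ calls for each disc of radius $\varepsilon\sqrt n$ worth of boundary area. The upper bound extends to all sets satisfying H1–H3, with a start-up term that cannot be avoided in general.

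Three questions remain.

- Can the logarithm due to bisection be removed? By Proposition 5.7, going below $n\log n$ would improve the order of the classical upper bound on $\vartheta_{n-1}$.
- Can a deterministic algorithm achieve a comparable bound in terms of $\mu(S_\varepsilon)$?
- Can open pairs be found, and $g$ be evaluated, fast enough for practical viability computations?
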